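# Optimal Exploration in Extreme Bandits with Non-decreasing Hazard Rates

Claude

*Autonomous unpublished manuscript*

## A. Setting and Main Results

The supplement to *Median-based Bandits for Unbounded Rewards* (the *source paper* below) assumes a non-decreasing hazard rate and uses it to control the spacings of order statistics, from the median up to the maximum. Its policy uses only the median, and needs a lower bound $L$ on the hazard rate.

This paper treats the other end of that range, the *extreme* (or *max $K$-armed*) bandit, whose payoff is the largest reward collected. Here an arm must be judged at a quantile that its own samples do not reach. For positive rewards with non-decreasing hazard rates, we determine what this costs.

- When one arm leads by a constant factor in the tail, we find the optimal exponent of the number of sub-optimal draws, among policies that collect a $1-o(1)$ fraction of the oracle's payoff uniformly over the class. For absolute Gaussian arms with standard deviations 5 and 4, the optimal number is $N^{1/4+o(1)}$.
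- With no gap and a fixed number $K$ of arms, the minimax regret, averaged logarithmically over horizons up to $M$, has order $K(\log\log M)^2/(L\log M)$.
- The averaging cannot be dropped: no policy has vanishing regret on every instance of the class.

One policy, which knows neither $L$ nor the horizon, attains the first two results. Proofs are in Section B, and earlier work is discussed in Section C.

### A.1. Rewards and Extreme Regret

There are $K\ge2$ arms with distributions $F_1,\dots,F_K$. At iteration $t$ a policy draws arm $A_t$ and receives an independent reward $X_t\sim F_{A_t}$. Let $T_i(t)$ be the number of draws of arm $i$ up to iteration $t$. Following the source paper, we describe arm $i$ by its R-transform
$$R_i(y)=\inf\{x:F_i(x)\ge1-e^{-y}\},\qquad y>0 .$$

**Assumption 1** (IHR)**.** *Each reward is positive and has a non-decreasing hazard rate, in the sense that $1-F_i$ is log-concave. Equivalently, each $R_i$ is positive, non-decreasing and concave.*

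All instances below satisfy Assumption 1. Write $R_i'$ for the right derivative, $R_*=\max_iR_i$ and $B=R_*(1)$. If all hazard rates are at least $L$ on $(0,\infty)$, then $B\le1/L$.

**Definition 1** (Extreme regret)**.** *Let $V_N^\pi=\mathbb E[\max_{t\le N}X_t]$ under policy $\pi$. Let $V_N^*=\sup_\pi V_N^\pi$ be the value of an adaptive oracle that knows the distributions and $N$. The extreme regret is $r_N=V_N^*-V_N^\pi$.*

**Definition 2** (Uniform consistency)**.** *Let $c_N(\pi)$ be the infimum of $V_N^\pi/V_N^*$ over all $K$-armed instances satisfying Assumption 1. The policy is uniformly consistent if $c_N(\pi)\to1$.*

This requirement is mild, since drawing the arms in turn meets it. All our lower bounds allow the policy to be randomised and to know $N$.

### A.2. Policy

Set $\ell_t=10+\log t$, $\eta_t=1/\ell_t$ and $k_t=\lceil9\ell_t^3\rceil$. At iteration $t$, write $k=k_t$ and $n=T_i(t-1)$, and let $X_{(1)}\ge\dots\ge X_{(n)}$ be the past rewards of arm $i$. Its index is $U_i(t)=\infty$ if $n<9k$, and otherwise
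$$U_i(t)=X_{(k)}+\frac{X_{(k)}-X_{(2k)}}{\log2-2\eta_t}\left(\log\frac{tk}{n}+\eta_t\right).\tag{1}$$
The policy **S-UCB** (spacing UCB) draws an arm with the largest index. The fraction in (1) is an observed spacing, and it takes over the role of $1/L$.

### A.3. Sub-optimal Draws

About $e^y$ draws reveal $R_i$ up to level $y$. The most favourable continuation that Assumption 1 allows is the tangent
$$\tau_i(y,s)=R_i(y)+R_i'(y)(s-y),$$
which is non-increasing in $y$ on $(0,s]$.

**Definition 3** (Tangent sample size)**.** *For real $t\ge1$ and $\theta\ge0$, with $\sup\emptyset=0$, let*
$$n_i(t,\theta)=\sup\{e^y:\ 0<y\le\log t,\ \ \tau_i(y,\log t)\ge\theta R_*(\log t)\},\tag{2}$$
$$\beta_i=\limsup_{t\to\infty}\frac{\log(1+n_i(t,1))}{\log t}.\tag{3}$$

**Theorem 1** (Optimal exploration exponent)**.** *Suppose Assumption 1 holds and $\rho_i:=\limsup_{y\to\infty}R_i(y)/R_1(y)<1$ for all $i\ne1$. Then $\beta_i\le\rho_i$ for $i\neq1$. With $\beta=\max_{i\ne1}\beta_i$, the following hold.*

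*(a) Every uniformly consistent policy satisfies, for each $i\ne1$,*
$$\limsup_{N\to\infty}\frac{\log(1+\mathbb E[T_i(N)])}{\log N}\ge\beta_i.\tag{4}$$

*(b) S-UCB is uniformly consistent, attains equality in (4), and has $r_N\le N^{\beta-1+o(1)}$.*

*(c) If $\beta>0$ and $R_1'(y)\ge e^{-o(y)}$, then every uniformly consistent policy has $r_N\ge N^{\beta-1-o(1)}$ along a sequence of horizons tending to infinity.*

For common tails the exponent is explicit, and the lower bounds hold at all large horizons.

**Corollary 1.** *Suppose Assumption 1 holds and $-\log(1-F_i(x))\sim(x/b_i)^\alpha$ as $x\to\infty$, where $\alpha>1$ and $\rho_i=b_i/b_1<1$ for $i\ne1$. Let*
$$\psi(v)=v^{1/\alpha}\left(1+\frac{1-v}{\alpha v}\right),\qquad 0<v\le1 .$$
*Then $\beta_i=\psi^{-1}(1/\rho_i)$. S-UCB has $\mathbb E[T_i(N)]=N^{\beta_i+o(1)}$ and $r_N=N^{\beta-1+o(1)}$, and no uniformly consistent policy has a smaller exponent along any sequence of horizons. More generally, $\liminf_N c_N(\pi)\ge c>0$ implies*
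$$\mathbb E[T_i(N)]\ge N^{\psi^{-1}(1/(c\rho_i))-o(1)}.$$

The absolute Gaussian arms $|\mathcal N(m_i,\sigma_i^2)|$ used in the source paper have $\alpha=2$. For $\sigma_i<\sigma_1$, whatever the means,
$$\beta_i=\frac{\sigma_1-\sqrt{\sigma_1^2-\sigma_i^2}}{\sigma_1+\sqrt{\sigma_1^2-\sigma_i^2}}.\tag{5}$$

### A.4. Regret without a Gap

The next two results allow the tails of the arms to cross infinitely often.

**Theorem 2** (Minimax rate)**.** *There are absolute constants $C,c,M_0>0$ such that the following hold.*

*(a) Under Assumption 1, for all $M\ge16$, S-UCB satisfies*
$$\sum_{N\le M}\frac{r_N}{N}\le CKB(\log\log M)^2.\tag{6}$$

*(b) Let $M\ge M_0$, $2\le K\le\sqrt{\log M}$ and $L>0$. For every policy there is an instance, with non-decreasing hazard rates in $[L,3L]$, on which the sum in (6) is at least $cK(\log\log M)^2/L$.*

By (6), on every instance and for every $\varepsilon>0$, the horizons at which S-UCB has $r_N>\varepsilon$ have logarithmic density zero. Such exceptional horizons cannot always be avoided.

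**Theorem 3.** *For every policy there is a two-armed instance, with non-decreasing hazard rates in $[1,2]$, on which $\limsup_Nr_N>0$.*

## B. Proof

Throughout this section, $s=\log N$, $\ell=\ell_N$ and $g_i=R_*-R_i\ge0$, unless stated otherwise. Constants in $O(\cdot)$ are absolute. By concavity and positivity, $R_i(y)/y$ and $R_*(y)/y$ are non-increasing, and
$$R_i'(y)\le R_i(y)/y,\qquad R_*(y)\le B(1+y),\qquad R_i'(y)\le B\ \text{ for }y\ge1.\tag{7}$$

### B.1. From Draws to Regret

We generate the rewards as $X_t=R_{A_t}(E_t)$, where $E_1,E_2,\dots$ are i.i.d. standard exponential variables, independent of the policy's randomness. Thus $E_t$ is independent of $A_t$ and of the past.

Let $G=\max_{t\le N}E_t$, attained at iteration $t^*$, and let $\overline V_N=\mathbb E[R_*(G)]$. For $z\ge0$,
$$\mathbb P(G>s+z)\le e^{-z},\qquad\mathbb P(G<s-z)\le\exp(-e^z)\le e^{-z}.\tag{8}$$
Every reward is at most $R_*(G)$, while drawing only arm $i$ yields $R_i(G)\ge R_i(s)\min\{1,G/s\}$. Hence, for $N\ge2$ and every $i$,
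$$\overline V_N-\mathbb E[g_i(G)]\le V_N^*\le\overline V_N,\qquad V_N^*\ge R_*(s)(1-1/s).\tag{9}$$
The policy's payoff is at least $X_{t^*}$, so
$$r_N\le\mathbb E[g_{A_{t^*}}(G)].\tag{10}$$

**Lemma 1.** *Let $\mathcal B\subseteq\{1,\dots,N\}$ be a random set such that, for each $t$, the event $\{t\in\mathcal B\}$ is independent of $E_t$. Then*
$$\mathbb E\big[R_*(G)\,\mathbb I\{t^*\in\mathcal B\}\big]\le B\ell^2\,(1+\mathbb E|\mathcal B|)/N.$$

*Proof.* Let $u=\max\{s-\log\ell,0\}$. By (7),
$$R_*(G)\,\mathbb I\{t^*\in\mathcal B\}\le B\ell\,\mathbb I\{G<u\}+B\sum_{t\le N}\mathbb I\{t\in\mathcal B\}(1+E_t)\,\mathbb I\{E_t\ge u\}.$$
By (8), $\mathbb P(G<u)\le e^{-\ell}\le1/N$. Also $\mathbb E[(1+E_t)\mathbb I\{E_t\ge u\}]=(2+u)e^{-u}\le\ell^2/N$. Taking expectations gives the claim. □

**Lemma 2.** *For a set $\mathcal S$ of arms and $z\ge1$, define*
$$W=\sum_{t\le N}\mathbb P\big(A_t\in\mathcal S,\ E_u\le s+z\text{ for all }u<t\big).$$
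*Suppose $0\le d\le R_*(s+z+1)-R_*(s+z)$, and $g_i\ge d$ on $[s+z+1,s+z+2]$ for all $i\in\mathcal S$. Then*
$$\overline V_N-V_N^\pi\ge\frac{d\,e^{-z}\,W}{7N}.\tag{11}$$
*Moreover, $W\ge\frac N2\,\mathbb P\big(\sum_{i\in\mathcal S}T_i(N)\ge N/2,\ G\le s+z\big)$.*

*Proof.* For each $t$, consider the event that $A_t\in\mathcal S$, $E_t\in[s+z+1,s+z+2]$, and $E_u\le s+z$ for all other $u\le N$. These events are disjoint. On each of them $R_*(G)-\max_uX_u\ge d$, and elsewhere this difference is non-negative.

By independence, the total probability of these events is at least
$$W\cdot\frac{e^{-z}(e^{-1}-e^{-2})}{N}\cdot(1-e^{-1})\ge\frac{e^{-z}W}{7N}.$$
The last claim holds because $G\le s+z$ implies $E_u\le s+z$ for all $u\le N$. □

### B.2. Upper Bound on Sub-optimal Draws

For an arm drawn $n$ times before iteration $t$, let $Y_{(1)}\ge\dots\ge Y_{(n)}$ be the corresponding exponential variables, so that $X_{(j)}=R_i(Y_{(j)})$. Let $\Omega_t$ be the event that every arm with $n\ge9k_t$ satisfies
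$$|Y_{(j)}-\log(n/j)|\le\eta_t\qquad\text{for }j\in\{k_t,2k_t\}.$$
This event is determined before iteration $t$.

**Lemma 3.** $\mathbb P(\Omega_t^c)\le K/t^2$.

*Proof.* The exponential variables at the successive draws of one arm, completed by fresh variables if needed, are i.i.d. Fix the arm, $n$ and $j$, and write $\eta=\eta_t\le0.1$.

The number of the first $n$ variables exceeding $\log(n/j)\pm\eta$ is binomial with mean $je^{\mp\eta}$. By Chernoff's bound, the two deviations of $Y_{(j)}$ have total probability at most
$$e^{-j(\eta-1+e^{-\eta})}+e^{-j(e^\eta-1-\eta)}\le2e^{-j\eta^2/3}\le2e^{-3\ell_t}.$$
A union bound over the arms, $n\le t$ and both values of $j$ gives $4Kte^{-3\ell_t}\le K/t^2$. □

**Lemma 4.** *Suppose $\Omega_t$ holds and $n=T_i(t-1)\ge9k_t$. Put $s_t=\log t$ and $y=\log(n/(3k_t))>1$. Then*
$$R_i(s_t)\le U_i(t)\le\tau_i(y,s_t)+10\eta_tR_i'(y)(s_t-y)\le(1+10\eta_t)\,\tau_i(y,s_t).\tag{12}$$
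*If in addition S-UCB draws arm $i$, then $U_i(t)\ge R_*(s_t)$.*

*Proof.* Write $k=k_t$, $\eta=\eta_t$, $u=Y_{(k)}$ and $v=Y_{(2k)}$. On $\Omega_t$ we have $y\le v<u\le s_t$. Let $q=(R_i(u)-R_i(v))/(u-v)$. By concavity, $R_i'(u)\le q\le R_i'(y)$.

The index is $U_i(t)=R_i(u)+q\,f_1f_2$, where
$$f_1=\frac{u-v}{\log2-2\eta}\in[1,1+9\eta],\qquad f_2=s_t-\log\frac nk+\eta\in[s_t-u,\ s_t-u+2\eta].$$
Therefore $U_i(t)\ge R_i(u)+R_i'(u)(s_t-u)\ge R_i(s_t)$. In the other direction,
$$\begin{aligned}
U_i(t)&\le R_i(y)+R_i'(y)(u-y)+R_i'(y)(1+9\eta)(s_t-u+2\eta)&&(13)\\
&=\tau_i(y,s_t)+\eta R_i'(y)\big[9(s_t-u+2\eta)+2\big]&&(14)\\
&\le\tau_i(y,s_t)+10\eta R_i'(y)(s_t-y).&&(15)
\end{aligned}$$
Step (13) uses concavity. Step (15) uses $u-y\ge\log3-\eta\ge2\eta$ and $s_t-y\ge\log(3k)\ge2$. The last inequality in (12) holds because $R_i(y)>0$.

Finally, on $\Omega_t$ every arm $j$ has $U_j(t)\ge R_j(s_t)$, whether its index is finite or not. So the largest index is at least $R_*(s_t)$. □

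**Proposition 1.** *Under Assumption 1, for every arm $i$ and every $N$, S-UCB satisfies*
$$\mathbb E[T_i(N)]\le3k_N\max\Big\{3,\ \max_{t\le N}n_i(t,1-10\eta_t)\Big\}+2K+1.\tag{16}$$

*Proof.* Suppose $A_t=i$, $\Omega_t$ holds and $n=T_i(t-1)\ge9k_t$. Lemma 4 gives $\tau_i(y,s_t)\ge(1-10\eta_t)R_*(s_t)$, so $n=3k_te^y\le3k_t\,n_i(t,1-10\eta_t)$.

Hence the number of draws of arm $i$ made while $\Omega_t$ holds is at most one plus the first term of (16). By Lemma 3, the expected number of other draws is at most $2K$. □

### B.3. Lower Bound on Sub-optimal Draws

**Proposition 2.** *Under Assumption 1, for every policy $\pi$, arm $i$, $N\ge2$ and $\theta\ge1$,*
$$\mathbb E[T_i(N)]\ge\delta\,n_i(N,\theta),\qquad\text{where }\ \delta=c_N(\pi)-\frac1\theta-\frac2{\log N}.\tag{17}$$
*For $\mathcal S=\{i\}$, the quantity $W$ of Lemma 2 satisfies $W\ge(\delta-e^{-z})\,n_i(N,\theta)$.*

*Proof.* Take any $y\in(0,s]$ with $\tau:=\tau_i(y,s)\ge\theta R_*(s)$. Form a second instance by replacing $R_i$ beyond $y$ with its tangent at $y$. This instance satisfies Assumption 1, and its largest R-transform at $s$ equals $\tau$. We mark its values with a tilde.

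Run the policy on both instances with the same randomness. Let $\mathcal D$ be the event that, in the original run, $A_t=i$ and $E_t>y$ for some $t\le N$.

Outside $\mathcal D$ the two runs coincide, so the payoff of the second run is at most $R_*(s)\max\{1,G/s\}$. On $\mathcal D$ it is at most $\tau\max\{1,G/s\}$. Since $\mathbb E[(G-s)_+]\le1$ by (8),
$$\widetilde V_N^\pi\le\tau\left(\frac1\theta+\mathbb P(\mathcal D)+\frac1s\right).\tag{18}$$
On the other hand, (9) gives $\widetilde V_N^\pi\ge c_N(\pi)\widetilde V_N^*\ge\tau\,(c_N(\pi)-1/s)$. Thus $\mathbb P(\mathcal D)\ge\delta$.

Union bounds over $t$ give
$$\mathbb P(\mathcal D)\le e^{-y}\,\mathbb E[T_i(N)],\qquad\mathbb P(\mathcal D)\le\mathbb P(G>s+z)+e^{-y}W.$$
Both claims follow from (8) by taking the supremum over $y$. □

### B.4. Regret at a Single Horizon

The function $\Phi=R_*-\sum_jR_j=\max_i\big(-\sum_{j\ne i}R_j\big)$ is convex. Let $\mu$ be the second derivative, as a measure on $(1,\infty)$, of the convex function $\Phi-\sum_jR_j$. Then $\Phi''\le\mu$ and $-R_i''\le\mu$ for each $i$. By (7), the total mass of $\mu$ is at most $2KB$.

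**Proposition 3.** *Let $w=w_N=\log(3k_N\ell^4)=O(\log\ell)$ and $I_N=[s-3w,s+w]$. Under Assumption 1, for $N$ larger than an absolute constant, S-UCB satisfies*
$$r_N\le R_*(s)\left(\frac{2w}{s}+\frac{20}{\ell}\right)+O\!\left(\frac{KB}{\ell^2}\right),\tag{19}$$
$$r_N\le2w\,\mu(I_N)+\frac{40Bw}{\ell}+O\!\left(\frac{KB}{\ell^2}\right).\tag{20}$$

*Proof.* Take $N$ so large that $N/\ell^4\ge9k_N$ and $s-3w>1$. Let $\mathcal B$ be the set of iterations $t\le N$ at which $\Omega_t$ fails or $T_{A_t}(t-1)<N/\ell^4$. Then $\mathbb E|\mathcal B|\le KN/\ell^4+3K$.

By Lemma 1, the event $\{t^*\in\mathcal B\}$ contributes $O(KB/\ell^2)$ to (10). By (7) and (8), the event $\{|G-s|>w\}$ contributes at most $2B(2+s+w)e^{-w}=O(B/\ell^2)$.

It remains to bound $g_i(G)$ when $t=t^*\notin\mathcal B$, $i=A_t$ and $|G-s|\le w$. In this case Lemma 4 applies, with $s-w\le y\le s_t\le s$ and $\eta_t\le2/\ell$.

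For (19), use $\tau_i(y,s_t)\le R_i(y)s_t/y$, which follows from (7). With Lemma 4 this gives
$$\frac{R_i(y)}{y}\ge(1-10\eta_t)\frac{R_*(s_t)}{s_t}\ge(1-10\eta_t)\frac{R_*(s)}{s}.$$
Also $R_i(G)\ge R_i(s-w)\ge(s-w)R_i(y)/y$ and $R_*(G)\le(s+w)R_*(s)/s$. Subtracting gives $g_i(G)\le R_*(s)(2w/s+20/\ell)$.

For (20), Lemma 4 gives
$$g_i(s_t)\le\int_y^{s_t}\big(R_i'(y)-R_i'(u)\big)\,\mathrm du+\frac{20Bw}{\ell}\le w\,\mu(I_N)+\frac{20Bw}{\ell}.\tag{21}$$
The points $G$ and $2s_t-G$ lie in $I_N$, and $|G-s_t|\le2w$. Since $g_i=\Phi+\sum_{j\ne i}R_j$ and the sum is concave,
$$g_i(G)+g_i(2s_t-G)-2g_i(s_t)\le\Phi(G)+\Phi(2s_t-G)-2\Phi(s_t)\le2w\,\Phi''(I_N).\tag{22}$$
The integral in (21) is in fact at most $w\,(-R_i'')(I_N)$, and $\Phi''-R_i''\le\mu$. Dropping the non-negative term $g_i(2s_t-G)$ from (22) therefore gives $g_i(G)\le2w\,\mu(I_N)+40Bw/\ell$. □

### B.5. Proof of Theorem 1 and Corollary 1

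Proposition 1 uses $\theta$ slightly below 1, while Proposition 2 needs $\theta$ slightly above 1. The next lemma closes this gap by lengthening the horizon.

Under the hypothesis of Theorem 1, fix $\gamma\in(0,1)$ and $y_0\ge1$ such that $R_i\le(1-\gamma)R_1$ on $[y_0,\infty)$ for all $i\ne1$. On that interval $R_*=R_1$. In particular,
$$\mathbb E[g_1(G)]\le R_*(y_0)(1-e^{-y_0})^N.\tag{23}$$

**Lemma 5.** *Let $i\neq1$, $\kappa\in(0,1)$ and $\varepsilon=\gamma\kappa^2/4$. Suppose real numbers $y,s$ satisfy $y_0\le\kappa s\le y\le s$ and $\tau_i(y,s)\ge(1-\varepsilon)R_1(s)$. Then $\tau_i(y,s')\ge(1+\varepsilon)R_1(s')$ for all $s'\ge(1+\kappa)s$.*

*Proof.* The function $\varphi(u)=\tau_i(y,u)-(1+\varepsilon)R_1(u)$ is convex, and
$$\varphi(y)\le-\gamma R_1(y)\le-\gamma\kappa R_1(s),\qquad\varphi(s)\ge-2\varepsilon R_1(s).$$
Since $2\varepsilon\le\gamma\kappa/2$, we have $y<s$, and the slope of $\varphi$ beyond $s$ is at least $\gamma\kappa R_1(s)/(2s)$. Hence $\varphi(s')\ge(-2\varepsilon+\gamma\kappa^2/2)R_1(s)=0$. □

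*Proof of Theorem 1.* If $\tau_i(y,s)\ge R_1(s)$, then (7) gives $R_1(s)\le R_i(s)s/y$. So $y/s\le R_i(s)/R_1(s)$, and $\beta_i\le\rho_i$.

(a) We may assume $\beta_i>0$. Fix $\kappa<\beta_i/2$ and let $\varepsilon$ be as in Lemma 5. By (3), there are arbitrarily large $u$, and $y\in[(\beta_i-\kappa)u,u]$, with $\tau_i(y,u)\ge R_1(u)$. For $N=\lceil e^{(1+\kappa)u}\rceil$, Lemma 5 gives
$$n_i(N,1+\varepsilon)\ge e^y\ge(N-1)^{(\beta_i-\kappa)/(1+\kappa)}.\tag{24}$$
For a uniformly consistent policy and $\theta=1+\varepsilon$, we have $\delta\ge\varepsilon/4$ in (17) once $N$ is large. Letting $\kappa\to0$ proves (4).

(b) Divide (19) by $V_N^*\ge R_*(s)(1-1/s)$ and use $B\le R_*(s)$. This gives
$$1-c_N(\text{S-UCB})=O\!\left(\frac{\log\ell}{\ell}+\frac K{\ell^2}\right),$$
so S-UCB is uniformly consistent.

Fix $\kappa\in(0,1)$, and take $t$ so large that $10\eta_t\le\varepsilon$ and $\kappa\log t\ge y_0$. By Lemma 5,
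$$n_i(t,1-10\eta_t)\le\max\{t^\kappa,\ n_i(t^{1+\kappa},1)\}.$$
For large $t$ the right side is at most $t^{(\beta_i+\kappa)(1+\kappa)}$. Proposition 1 therefore gives $\mathbb E[T_i(N)]\le N^{\beta_i+o(1)}$.

The regret bound follows from (10), (23) and Lemma 1 with $\mathcal B=\{t:A_t\ne1\}$.

(c) Choose $i$ with $\beta_i=\beta$, the horizons of (24), and $z=\log(8/\varepsilon)$. Proposition 2 gives $W\ge(\varepsilon/8)\,n_i(N,1+\varepsilon)$. Lemma 2 applies with
$$d=\min\{R_1'(s+z+1),\ \gamma R_1(1)\}\ge N^{-o(1)}.$$
By (9) and (23), $V_N^*$ differs from $\overline V_N$ by an exponentially small amount. Hence $r_N\ge n_i(N,1+\varepsilon)\,N^{-1-o(1)}$ along these horizons. Now use (24) and let $\kappa\to0$. □

*Proof of Corollary 1.* We have $R_i(y)\sim b_iy^{1/\alpha}$. Since $R_i'$ is monotone, also $R_i'(y)\sim R_i(y)/(\alpha y)$. Thus, for fixed $v\in(0,1]$,
$$\tau_i(vs,s)/R_1(s)\to\rho_i\psi(v).$$
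The function $\psi$ is continuous and strictly decreasing, with $\psi(0+)=\infty$ and $\psi(1)=1$. Since $\tau_i(y,s)$ is monotone in $y$,
$$\frac{\log n_i(N,\theta)}{\log N}\to\psi^{-1}(\theta/\rho_i)\qquad\text{for every }\theta\ge1,$$
and the same limit holds along real arguments. This identifies $\beta_i$.

The upper bounds are Theorem 1(b). For the lower bound on draws, apply Proposition 2 with $\theta>1/c$ and let $\theta\downarrow1/c$. For the lower bound on regret, the argument for Theorem 1(c) now applies at every large $N$. □

### B.6. Proof of Theorem 2

*Proof of (a).* Always $r_N\le\overline V_N\le B(2+\log N)$. So the horizons not covered by Proposition 3 contribute $O(B)$. We sum (20) over the others.

For $N\le M$, a point $u$ lies in $I_N$ only if $\log N\in[u-w_M,u+3w_M]$. The sum of $1/N$ over such $N$ is at most $4w_M+1$. Therefore
$$\sum_N\frac{2w_N\,\mu(I_N)}{N}\le2w_M(4w_M+1)\cdot2KB.$$
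For the remaining terms, $\sum_{N\le M}1/(N\ell_N)=O(\log\ell_M)$ and $\sum_N1/(N\ell_N^2)=O(1)$. Since $w_M$ and $\log\ell_M$ are both $O(\log\log M)$, (6) follows. □

*Proof of (b).* By scaling, take $L=1$. Put
$$J=\log M,\quad m=\lfloor J^{1/3}\rfloor,\quad D=\log m,\quad a=\frac1{2m},\quad Z=2mD,\quad P=\lfloor K/2\rfloor.$$
All estimates below hold once $J$ exceeds an absolute constant. Write $H_i=-\log(1-F_i)$ for the cumulative hazard, which is the inverse of $R_i$.

*Step 1: a random instance.* Group the arms into $P$ pairs. A leftover arm has constant hazard rate 3.

Both arms of pair $p$ have hazard rate $\lambda_p=1+p/(6P)$ up to $u_p=12(P+p)Z$, and $\lambda_p+1$ after $u_p+Z$. Cut $[u_p,u_p+Z]$ into $m$ blocks of length $2D$, indexed by $j=0,\dots,m-1$.

In each block an independent fair coin declares one arm of the pair *good* and the other *bad*. With $\lambda=\lambda_p+2ja$:

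- the good arm has hazard rate $\lambda$ on the first half of the block and $\lambda+2a$ on the second half;
- the bad arm has hazard rate $\lambda+a$ on the whole block.

All hazard rates are non-decreasing and lie in $[1,3]$. The cumulative hazards of a pair differ by at most $aD$, and in each block the good arm has the smaller one. At block endpoints they agree and do not depend on the coins.

*Step 2: pair $p$ leads on $\mathcal X_p=[u_p-Z,u_p+2Z]$.* For $x\in\mathcal X_p$ we have $2Z\le x/(6P)\le6Z$, and both arms of pair $p$ have $H(x)\le\lambda_px+2Z$.

An arm of a pair $q>p$ has $H(x)\ge\lambda_qx\ge\lambda_px+2Z$. An arm of a pair $q<p$ has
$$H(x)\ge\lambda_qx+(x-u_q-Z)\ge\lambda_px+6(p-q)Z-2Z\ge\lambda_px+2Z.$$
The leftover arm has the largest cumulative hazard everywhere. So on $\mathcal X_p$, every other arm has a cumulative hazard at least as large as both arms of pair $p$.

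*Step 3: one coin cannot be detected.* Fix a block of pair $p$ and all the other coins. Let $y$ be the pair's cumulative hazard at the left endpoint of the block. Consider a horizon with
$$s=\log N\in[y+D/4,\ y+D/2].\tag{25}$$
Flipping the coin changes the densities of the pair only inside the block, which has probability at most $e^{-y}$. There the density ratio lies between $e^{-a(1+D)}$ and $e^{a(1+D)}$.

The $\chi^2$-divergence of one draw, and hence its Kullback–Leibler divergence, is therefore $O(a^2D^2e^{-y})$. By the chain rule, the divergence between the two laws of the whole history is $O(a^2D^2e^{D/2})=o(1)$. By Pinsker's inequality their total variation distance is at most $1/2$.

Let $\mathcal S$ consist of all arms except the good one. At most one arm of the pair can receive more than $N/2$ draws. So, on average over the coin, $\mathcal S$ receives at least $N/2$ draws with probability at least $1/4$. With $z=2$, Lemma 2 and (8) show that the average of $W$ is at least $\frac N2(\frac14-e^{-2})\ge N/20$.

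*Step 4: regret at these horizons.* For $v\in[y,y+D]$, the R-transforms of the good and bad arms lie in the first half of the block, and differ by
$$(v-y)\left(\frac1\lambda-\frac1{\lambda+a}\right)\ge\frac{a(v-y)}9 .$$
Also $R_*$ has slope at least $1/3$. By Step 2 and (25), Lemma 2 applies with $d=aD/36$. Hence the average of $\overline V_N-V_N^\pi$ is at least $c_1aD$, for an absolute constant $c_1>0$.

Now let $i$ be the good arm. Its R-transform is 1-Lipschitz, which gives three cases.

- If $|G-s|\le D/4$, then $R_i(G)$ lies in the block and $g_i(G)=0$.
- If $|G-s|\le Z$, then $R_i(G)\in\mathcal X_p$. Every cumulative hazard at this point is at least $G-aD$, and all hazard rates are at least 1, so $g_i(G)\le aD$.
- In all cases $g_i(G)\le G$.

By (8), and since $s\le J$ (see Step 5),
$$\mathbb E[g_i(G)]\le2aDe^{-D/4}+2(J+Z+1)e^{-Z}=o(aD).$$
By (9), the average of $r_N$ is at least $c_1aD/2$.

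*Step 5: summation.* The numbers $y$ are the values of $\min_iH_i$ at points at least $2D$ apart, so the $Pm$ ranges (25) are disjoint. They lie below $108PZ$, which is at most $J$ because $K\le\sqrt J$. In each range, the weights $1/N$ sum to at least $D/8$.

Since $r_N\ge0$ at all other horizons, the average over the coins of the sum in (6) is at least
$$Pm\cdot\frac D8\cdot\frac{c_1aD}{2}=\frac{c_1PD^2}{32}\ge cK(\log\log M)^2 .$$
Some outcome of the coins gives at least this value. □

### B.7. Proof of Theorem 3

*Proof.* Suppose a policy has $r_N\to0$ on all two-armed instances with non-decreasing hazard rates in $[1,2]$.

Call such an instance *settled* if, beyond some point, both hazard rates equal a constant $\lambda$ and $H_2-H_1=1$. For a first example, give arm 2 hazard rate $5/4$, and give arm 1 hazard rate 1 on $[0,4]$ and $5/4$ afterwards.

Fix a settled instance $\nu$ and $0<a\le1/8$ with $\lambda+2a\le2$. Using the R-transforms of $\nu$, define the observable event
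$$\mathcal A=\{T_2(N)\ge N/2,\ \ X_t\le R_{A_t}(s+2)\text{ for all }t\le N\}.$$
Under $\nu$ we have $\mathbb E[g_1(G)]\to0$, so $\overline V_N-V_N^\pi\to0$ by (9). Lemma 2 with $\mathcal S=\{2\}$, $z=2$ and $d=1/2$ gives $\mathbb P_\nu(\mathcal A)\to0$.

For large $N$, the point $x_0=R_1(s)-3/a$ lies in the settled region. Define $\nu_N$ by adding $a$ to the hazard rate of arm 1 beyond $x_0$.

The likelihood ratio of $\nu_N$ to $\nu$ is at most 2 for a draw of arm 1 above $x_0$, and equals 1 for any other draw. Under $\nu$, the ratio for the whole history is thus at most $2^Q$, where $Q=|\{t\le N:E_t>s-6/a\}|$. Since $\mathbb E[4^Q]\le\exp(3e^{6/a})$, the Cauchy–Schwarz inequality gives $\mathbb P_{\nu_N}(\mathcal A)\to0$.

The R-transforms of $\nu_N$ are no larger than those of $\nu$. So, for large $N$,
$$\mathbb P_{\nu_N}\big(T_1(N)\ge N/2,\ G\le s+2\big)\ge1-e^{-2}-\mathbb P_{\nu_N}(\mathcal A)\ge\tfrac12 .$$

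Under $\nu_N$ we have $H_1(x)-H_2(x)=a(x-x_0)-1$ for $x\ge x_0$. It follows that $g_1(y)\ge1/2$ for $y\ge s$, and $g_2(y)=0$ for $y\ge s-15$. Also $g_2\le1$ outside a bounded interval that does not depend on $N$, so $\mathbb E[g_2(G)]\le e^{-15}+o(1)$. Lemma 2 with $\mathcal S=\{1\}$, together with (9), gives
$$r_N(\nu_N)\ge\frac{e^{-2}}{56}-e^{-15}-o(1)>\frac1{500}.\tag{26}$$

Fix such an $N$, and choose $x_1>x_0$ with $\mathbb E[G\,\mathbb I\{G>x_1\}]\le1/2000$. Take any instance with hazard rates at least 1 that agrees with $\nu_N$ on $[0,x_1]$. Under any policy, the two runs coincide unless $G>x_1$, and both payoffs lie in $[0,G]$. By (26), that instance has $r_N\ge1/1000$.

Starting at $x_1$, raise the hazard rate of arm 2 to $\lambda+2a$. When $H_2-H_1$ returns to 1, raise that of arm 1 to $\lambda+2a$ as well. The result is again settled.

Repeat this construction from the first example, with $a=2^{-3},2^{-4},\dots$, taking each new $x_0$ beyond all earlier changes. The hazard rates remain non-decreasing and at most $7/4$. The limiting instance has $r_N\ge1/1000$ at infinitely many horizons, a contradiction. □

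## C. Regret Choices and Earlier Work

This section compares the results with earlier guarantees for extreme bandits, and then credits the tools used above.

### C.1. Extreme Regret

The max $K$-armed bandit is due to Cicirello & Smith (2005). Streeter & Smith (2006) treat generalised extreme value distributions. Carpentier & Valko (2014) and Achab et al. (2017) treat second-order Pareto tails.

The closest policies are Max-Median (Bhatt et al., 2023) and QoMax (Baudry et al., 2022). They also use order statistics and need no tail parameters. Their regret guarantees concern a fixed instance with a dominating arm and tails of exponential or polynomial type. Theorem 2 needs neither a dominating arm nor a tail form beyond Assumption 1, is uniform over instances, and uses the adaptive oracle as its benchmark. We know of no earlier matching upper and lower bounds for extreme regret under a shape constraint.

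Nishihara et al. (2016) show that, for unrestricted distributions, every policy can need about $K$ times the oracle's budget along a sequence of horizons. Theorem 3 is in the same spirit, and also places obstacles at sparse scales. It shows that additive regret can fail to vanish even when the hazard rates are monotone and lie between 1 and 2.

### C.2. Tools

The use of the concave R-transform comes from the source paper, which builds on Boucheron & Thomas (2012); see also Zhang & Ong (2021). Extrapolating from two order statistics under a monotone hazard rate goes back to the tolerance limits of Hanson & Koopmans (1964), and (1) resembles the quantile estimator of Weissman (1978).

Heidari et al. (2016) use optimistic linear extrapolation of concave curves in bandits whose rewards improve with use. Proposition 2 follows the alternative-instance argument of Lai & Robbins (1985), with a coupling in place of a change of measure. The independent coins in Section B.6 follow Assouad's method.

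**Discussion of Scope:** Definition 2 is uniform over instances, whereas the consistency condition of Lai & Robbins is pointwise. Theorem 1 therefore does not forbid polylogarithmic exploration on a particular instance. It identifies the price: by Proposition 2, a policy that draws the narrower of two absolute Gaussian arms only $N^{o(1)}$ times in expectation has $c_N(\pi)\to0$.

Theorem 1 determines exponents, leaving factors $N^{o(1)}$ open, and Theorem 2 determines the rate up to absolute constants. The constants in S-UCB were chosen for the proofs and are too large for short horizons.

## References

Achab, M., Clémençon, S., Garivier, A., Sabourin, A., and Vernade, C. Max K-armed bandit: On the ExtremeHunter algorithm and beyond. *ECML PKDD*, 2017.

Baudry, D., Russac, Y., and Kaufmann, E. Efficient algorithms for extreme bandits. *AISTATS*, 2022.

Bhatt, S., Li, P., and Samorodnitsky, G. Extreme bandits using robust statistics. *IEEE Transactions on Information Theory*, 2023.

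Boucheron, S. and Thomas, M. Concentration inequalities for order statistics. *Electronic Communications in Probability*, 2012.

Carpentier, A. and Valko, M. Extreme bandits. *NeurIPS*, 2014.

Cicirello, V. A. and Smith, S. F. The max K-armed bandit: A new model of exploration applied to search heuristic selection. *AAAI*, 2005.

Hanson, D. L. and Koopmans, L. H. Tolerance limits for the class of distributions with increasing hazard rates. *Annals of Mathematical Statistics*, 1964.

Heidari, H., Kearns, M., and Roth, A. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

Nishihara, R., Lopez-Paz, D., and Bottou, L. No regret bound for extreme bandits. *AISTATS*, 2016.

Streeter, M. J. and Smith, S. F. An asymptotically optimal algorithm for the max k-armed bandit problem. *AAAI*, 2006.

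*Supplementary material to Median-based Bandits for Unbounded Rewards.* Manuscript.

Weissman, I. Estimation of parameters and large quantiles based on the k largest observations. *Journal of the American Statistical Association*, 1978.

Zhang, M. and Ong, C. S. Quantile bandits for best arms identification. *ICML*, 2021.
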